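\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\re}{Re}

\title{Numerical Dispersion Can Destabilize Model Predictive Control\\ of the Wave Equation on Arbitrarily Fine Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model Predictive Control (MPC) of a vibrating string is studied when the predictions are computed with a space discretization and the controls act on the string itself. The actuator and the cost have smooth, possibly localized, profiles, and only the frequencies and the damping of the retained modes are approximated. Suppose that MPC with the exact model is exponentially stabilizing and that the actuator is at a distance less than $T-\tau$ from the observed region, where $T$ is the prediction horizon and $\tau$ the control horizon. The following is proved for almost every $\tau$. On an undamped string, conservative schemes of finite order make the closed loop exponentially unstable for all small mesh sizes $h$. The growth rate has an explicit positive limit, which does not depend on the scheme. If $h\to0$ and then $\tau\to0$, it tends to $0.2172\ldots$ times the high-frequency decay rate that the controller was designed to provide. On a weakly damped string, stable schemes of even order fail and those of odd order succeed, under mild conditions on their symbols. A vanishing numerical viscosity $\nu$ in the three-point scheme then fails if $\nu\ll h^{4/3}$ and succeeds if $\nu\gg h^{4/3}$.
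\end{abstract}

\noindent\textbf{Key words.} Model Predictive Control, Numerical Dispersion, Stability, Wave Equation

\noindent\textbf{MSC codes.} 49N10, 93D15, 93C20, 65M06

\section{Introduction}
Model Predictive Control (MPC) produces a feedback by solving an optimal control problem over a prediction horizon $T$, applying the result during a control horizon $\tau\le T$, and starting again from a new measurement, see, e.g., \cite{GP}. When the plant is a Partial Differential Equation (PDE), the optimization is carried out on a discretization, so the model is not exact.

Veldman and Zuazua \cite{VZ} described how errors in a linear model interact with the two horizons. If the Lipschitz constant of the error is small, MPC is stabilizing for large $T-\tau$ and small $\tau$, and it approaches the infinite-horizon feedback of the model. Their first example is a chain of masses that resembles a discretized wave equation. They also expect an extension to PDEs, with a monotonicity condition replacing the Lipschitz condition. This suggests a question that does not seem to have been considered:
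\begin{quote}
If the chain is the model and the string is the plant, is MPC stabilizing once the chain is fine enough?
\end{quote}

Existing results do not answer it. The stability theorems for the wave equation in \cite{AGW,AK} assume an exact model. Robustness theorems such as those in \cite{VZ,MWPNG} need a small modeling error, whereas the error in the generator has a norm of order $1/h$ on a mesh of size $h$. Discretized wave equations are known to have spurious modes at frequencies of order $1/h$, which destroy uniform decay \cite{BIW,Z}. That defect is removed by filtering or by a numerical viscosity of size $h^2$ \cite{TZ,Z}, and numerical viscosity also yields convergent Riccati operators \cite{RTT}.

The results closest in mechanism to those below concern the destabilization of high frequencies by small delays \cite{D} and by controls that are held constant between updates \cite{LRT}, see also \cite{BBELL}. In the situation considered here there is neither a delay nor a hold. The control follows the predicted oscillation, and the phase error of every fixed mode vanishes with $h$.

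It is shown here that the answer is nevertheless negative for undamped and weakly damped strings. For smooth distributed actuators and almost every $\tau$, the limit of the closed-loop growth rate as $h\to0$ is expressed through a scalar Riccati equation along the characteristics, whenever this expression exceeds the growth rate obtained with the exact model. For conservative schemes and weak damping, the limit is positive under a mild condition on the actuator and the cost. For the chain, the growth comes from frequencies of order $h^{-2/3}$, which are well resolved by the mesh. Neither filtering at frequencies of order $1/h$ nor a viscosity $h^2$ removes it. The same formula shows which discretizations are safe.

Section \ref{sec:main} describes the setting and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:ex} applies them to concrete schemes and costs, and Section \ref{sec:conc} discusses consequences and limitations. An auxiliary perturbation lemma is proved in Appendix \ref{app}.

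\section{Main ideas and results}\label{sec:main}

\subsection{Model predictive control of a string}
The plant is a string with free ends and damping $\mu\ge0$,
\[
q_{tt}+2\mu q_t=q_{\xi\xi}+b(\xi)u(t,\xi),\quad 0<\xi<\pi,\qquad q_\xi(t,0)=q_\xi(t,\pi)=0,
\]
and the running cost is $\|c_1q_t\|^2+\|c_2q_\xi\|^2+\|u\|^2$. The functions $q,u,b,c_1,c_2$ are extended evenly to $\T=\mathbb R/2\pi\mathbb Z$. The profiles $b,c_1,c_2$ are real and belong to $C^\infty(\T)$, and their supports may be small.

Let $\avg$ denote the mean over $\T$, and let $\cH$ be the complex space $L^2(\T)$ with $\|y\|^2=\avg|y|^2$. Write $e_n(\xi)=e^{in\xi}$ and $(Sy)(\xi)=y(-\xi)$. The orthogonal projection onto $\cH_M=\operatorname{span}\{e_n:|n|\le M\}$ is denoted by $\Pi_M$. The state $y=q_t-q_\xi$ has even part $q_t$ and odd part $-q_\xi$. Thus $\|y\|^2$ is proportional to the energy, and
\begin{equation}\label{eq:plant}
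\dot y=\tilde Ay+bu,\qquad \tilde A=-\partial_\xi-\mu(I+S).
\end{equation}

The model depends on a parameter $h>0$ and evolves in $\cH_N$, where $N=N_h<\infty$. It gives mode $n$ the frequency $\omega_n=-\omega_{-n}$ and a numerical damping $\sigma_n=\sigma_{-n}$:
\begin{equation}\label{eq:model}
\dot x=A_hx+\Pi_N(bu),\qquad A_he_n=\tilde Ae_n-\zeta_ne_n-\kappa\sigma_ne_{-n},\qquad \zeta_n:=\sigma_n+i(\omega_n-n).
\end{equation}
The numerical damping acts on the velocity only ($\kappa=1$) or equally on velocity and strain ($\kappa=0$). The dependence of $\zeta_n$ on $h$ is suppressed.

Fix $0<\tau\le T$ and a terminal weight $\varepsilon\ge0$. At time $k\tau$, the controller minimizes
\[
\varepsilon\|x(T)\|^2+\int_0^T\big(\langle Qx,x\rangle+\|u\|^2\big)\,\mathrm dt
\]
over even controls, subject to \eqref{eq:model} and $x(0)=\Pi_Ny(k\tau)$. It then applies the minimizer to \eqref{eq:plant} for a time $\tau$. Here and below,
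\[
Q=w+\tfrac12(c_1^2-c_2^2)S,\qquad w=\tfrac12(c_1^2+c_2^2),\qquad G=g(I+S),\qquad g=\tfrac12b^2 .
\]
The operators $G$ and $Q$ are self-adjoint and nonnegative. The minimizer satisfies $bu=-Gp$, where $p$ is the adjoint state, so one MPC step is described by
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=A_hx-\Pi_NGp, & x(0)&=\Pi_Ny_0,\\
-\dot p&=A_h^*p+\Pi_NQx, & p(T)&=\varepsilon x(T),\\
\dot y&=\tilde Ay-Gp, & y(0)&=y_0 .
\end{aligned}
\end{equation}
Set $\Phi_hy_0:=y(\tau)$. The closed-loop state at time $k\tau$ is $\Phi_h^ky_0$, and its growth rate is
\[
\rho_h:=\tau^{-1}\log\spr(\Phi_h),
\]
where $\spr$ is the spectral radius. The index $h=0$ refers to the exact model, for which $N=\infty$ and $\zeta_n=0$. Thus $\rho_0<0$ means that MPC with the exact model is exponentially stabilizing.

\begin{remark}\label{rem:tri}
The space $\cH_N^\perp$ is invariant under $\Phi_h$, which equals $e^{\tilde A\tau}$ there. This restriction has spectral radius $e^{-\mu\tau}$ if $\mu<N<\infty$. In that case $\rho_h\ge-\mu$, and any spectrum of larger modulus consists of eigenvalues of the matrix $\Pi_N\Phi_h\Pi_N$. This matrix describes MPC of a finite-dimensional plant with a wrong system matrix, as in \cite{VZ}.
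\end{remark}

\subsection{Main idea}
A wave of high frequency $n$ travels along the characteristics $t\mapsto\xi+t$, and the optimal control problem is approximately scalar on each of them. For $\sigma\ge0$, let $P(t)=P(t;\xi,\sigma)$ and the gain $a(t)=a(t;\xi,\sigma)$ be defined by
\begin{equation}\label{eq:ric}
-\dot P=-2(\mu+\sigma)P-g(\xi+t)P^2+w(\xi+t),\quad P(T)=\varepsilon,\qquad a(t)=g(\xi+t)P(t).
\end{equation}
The control oscillates with the frequency $\omega_n$ of the model, and the string with frequency $n$. As a result, one MPC step approximately multiplies the amplitude by $m(\xi,\zeta_n)$, where
\begin{equation}\label{eq:m}
m(\xi,\zeta):=e^{-\mu\tau}\Big(1-\int_0^\tau a(t)\,e^{-\zeta t-\int_0^ta}\,\mathrm dt\Big),\qquad a=a(\,\cdot\,;\xi,\re\zeta).
\end{equation}
Averaging over the position of the wave gives the rate
\begin{equation}\label{eq:Lambda}
\Lambda(\zeta):=\tau^{-1}\avg\log|m(\cdot,\zeta)|,\qquad \re\zeta\ge0 .
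\end{equation}
Note that $\Lambda(\bar\zeta)=\Lambda(\zeta)$.

Consistency of a scheme makes the relative error $\zeta_n/n$ small, but \eqref{eq:m} involves the absolute error $\zeta_n$. Refining the mesh only moves the values $|\zeta_n|\approx1/\tau$ to higher frequencies. The following assumption, which is in force throughout, describes this situation. It is verified for standard schemes in Section \ref{sec:ex}.

\begin{assumption}\label{ass}
For $0\le n\le N$, $\sigma_n\ge\sigma_0=0$ and $0\le\omega_n\le Kn$, with $K$ independent of $h$. There are numbers $\ell=\ell_h$ and a continuous function $\psi:[0,\infty)\to\mathbb C$ such that, as $h\to0$, $\ell\to\infty$, $N/\ell\to\infty$, and
\begin{itemize}
\item[(i)] for every $s>0$, $\max_{0\le n\le s\ell}|\zeta_n-\psi(n/\ell)|\to0$ and $\max_{0\le n\le s\ell}|\zeta_{n+1}-\zeta_n|=O(1/\ell)$;
\item[(ii)] $\lim_{s\to\infty}\liminf_{h\to0}\min_{s\ell\le n\le N}|\zeta_n|=\infty$.
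\end{itemize}
\end{assumption}

It follows that $\psi(0)=0$, $\re\psi\ge0$, and $|\psi(s)|\to\infty$ as $s\to\infty$. The model is called \emph{dispersive} if $\psi$ is purely imaginary and \emph{dissipative} if $\psi$ is real. The chain of masses is dispersive, with $\ell=h^{-2/3}$ and $\psi(s)=-is^3/24$. The central quantity is
\[
\Lambda_*:=\sup_{s\ge0}\Lambda(\psi(s)).
\]

\subsection{Main results}
The first result excludes any bound on the closed loop that is uniform in time and in $h$ when $\Lambda_*>0$.

\begin{theorem}[Growth for every control horizon]\label{thm:growth}
For every $0<\tau\le T$ and every $k\in\mathbb N$,
\[
\liminf_{h\to0}\|\Phi_h^k\|\ge e^{\Lambda_*k\tau}.
\]
\end{theorem}

Since $\Phi_h$ is not normal, this growth could be transient. Call $\tau$ \emph{nonresonant} if $g$ and $w$ are constant, or if there are $c,d>0$ such that
\begin{equation}\label{eq:dio}
|e^{ij\tau}-1|\ge c|j|^{-d}\qquad\text{for all integers }j\ne0.
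\end{equation}
Condition \eqref{eq:dio} holds for almost every $\tau$. It also holds for every rational $\tau>0$, because $\pi$ is not a Liouville number \cite{M}.

\begin{theorem}[Limit of the growth rate]\label{thm:limit}
Let $\tau$ be nonresonant.
\begin{itemize}
\item[(a)] For every $\rho>\max\{\rho_0,\Lambda_*\}$ there is a constant $K$ such that $\|\Phi_h^k\|\le Ke^{\rho k\tau}$ for all $k\in\mathbb N$ and all sufficiently small $h$.
\item[(b)] If $\Lambda_*>\rho_0$, then $\lim_{h\to0}\rho_h=\Lambda_*$.
\end{itemize}
\end{theorem}

The sign of $\Lambda_*$ is determined under a condition which ensures that the gain is still active at the end of a control interval:
\begin{equation}\label{eq:C}
b\not\equiv0,\quad\text{and}\quad \varepsilon>0\ \text{ or }\ b(\xi_1)w(\xi_2)\neq0\text{ for some }\xi_1,\xi_2\in[0,\pi]\text{ with }|\xi_1-\xi_2|<T-\tau .
\end{equation}
For nonzero $b$ and $w$, this always holds when $T-\tau>\pi$.

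\begin{theorem}[Dispersion and dissipation]\label{thm:sign}
\leavevmode
\begin{itemize}
\item[(a)] For a dissipative model, $\Lambda_*=-\mu$.
\item[(b)] For a dispersive model, $\Lambda_*=\sup_{\delta\ge0}\Lambda(i\delta)$, which does not depend on the model. If \eqref{eq:C} holds, there is a $\mu_*>0$, depending only on $g,w,\varepsilon,T,\tau$, such that $\Lambda_*>0$ for $0\le\mu<\mu_*$.
\item[(c)] For a dispersive model, fixed $T$, and $\tau\to0$,
\[
\Lambda(0)=-\mu-a_0+O(\tau),\qquad \Lambda_*=-\mu+c_*a_0+O(\tau),
\]
where $a_0=\avg a(0;\cdot,0)$ and $c_*=\max_{\theta>0}(-\sin\theta/\theta)=0.2172\ldots$
\end{itemize}
\end{theorem}

In (c), $a_0$ is the high-frequency damping that the controller would add with the exact model. A fixed fraction of it is turned into growth. Theorems \ref{thm:limit} and \ref{thm:sign} immediately give the answer to the question in the introduction.

\begin{corollary}\label{cor}
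Let $\tau$ be nonresonant and $\rho_0<0$. If the model is dispersive, \eqref{eq:C} holds, and $0\le\mu<\mu_*$, then $\rho_h\to\Lambda_*>0$, so MPC is exponentially unstable for all small $h$. If the model is dissipative and $\mu>0$, then MPC is exponentially stable, uniformly for small $h$.
\end{corollary}

\section{Proofs}\label{sec:proofs}
In this section $h$ is small. The letter $K$ and the $O$-terms stand for bounds that are uniform in $h$, in time, and in the frequency indices.

\subsection{Preliminary estimates}
Let $\mathbb K=\{\re\zeta\ge0\}\cup\{\infty\}$, which is compact in the chordal metric. Put $m(\cdot,\infty)=e^{-\mu\tau}$.

\begin{lemma}\label{lem:m}
The real part of $m$ has a positive lower bound on $\T\times\mathbb K$. For every $d$, the map $\zeta\mapsto m(\cdot,\zeta)$ is continuous from $\mathbb K$ to $C^d(\T)$.
\end{lemma}

\begin{proof}
By comparison, $0\le P\le\varepsilon+T\max w$. The integral in \eqref{eq:m} has modulus at most $1-\exp(-\int_0^\tau a)$, which proves the first claim.

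Each derivative $\partial_\xi^dP$ solves a linear backward equation with damping coefficient $2(\mu+\sigma+a)\ge0$. Its source is a polynomial in lower derivatives of $P$ and in derivatives of $g$ and $w$. By induction, $\partial_\xi^dP$ is bounded uniformly in $\sigma$. Hence $m(\cdot,\zeta)$ is bounded in every $C^d(\T)$, and it suffices to prove continuity into $C^0(\T)$.

This is clear at finite $\zeta$. For $\zeta=\sigma+i\delta$, the bounded functions $\alpha_1(t)=\exp(-(\mu+\sigma)t-\int_0^ta)$ and $\alpha_2=P\alpha_1$ satisfy
\begin{equation}\label{eq:alpha}
\dot\alpha_1=-(\mu+\sigma)\alpha_1-g(\xi+t)\alpha_2,\qquad \dot\alpha_2=(\mu+\sigma)\alpha_2-w(\xi+t)\alpha_1 .
\end{equation}
The integrand in \eqref{eq:m} is $f(t)=g(\xi+t)\alpha_2(t)e^{(\mu-i\delta)t}$. It is bounded and $\dot f=\bar\zeta f+O(1)$. Therefore $\int_0^\tau f=O(1/|\zeta|)$, which gives continuity at $\infty$.
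\end{proof}

Set $\zeta_n=\infty$ for $|n|>N$. By Lemma \ref{lem:m}, $\Lambda$ is uniformly continuous on $\mathbb K$ and $\Lambda(\infty)=-\mu$. Assumption \ref{ass} then gives
\begin{equation}\label{eq:sup}
\Lambda_*\ge-\mu,\qquad \lim_{h\to0}\sup_{n\in\mathbb Z}\Lambda(\zeta_n)=\Lambda_* .
\end{equation}

For an operator $Z$ on $\cH$, write $Z_{jn}=\langle Ze_n,e_j\rangle$. A family of operators indexed by $h$ is called \emph{almost diagonal} if, for every $d$,
\[
|Z_{jn}|\le K_d\big(1+\big||j|-|n|\big|\big)^{-d}.
\]
Examples are $G$ and $Q$. Deleting entries preserves the property and its constants. Interpolating with the bound for $d=8$ and applying Schur's test shows that
\begin{equation}\label{eq:schur}
\|Z\|\le K\sup_{j,n}|Z_{jn}|^{3/4}.
\end{equation}
Let $W_\theta e_n=e^{i|n|\theta}e_n$. By Schur's test, a family is almost diagonal if and only if $\theta\mapsto W_\theta ZW_{-\theta}$ is smooth in the operator norm, with derivatives of every order $d\ge0$ bounded uniformly in $h$. The property is thus preserved by sums, products, and uniformly bounded inverses.

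\begin{lemma}\label{lem:stab}
Suppose that $(x,p,y)$, with $x$ and $p$ in $\cH_N$, satisfies the equations and boundary conditions in \eqref{eq:sys} up to residuals of norm at most $\eta$. Then it differs from the exact solution by at most $K\eta$ on $[0,T]$. The exact solution maps $y_0\mapsto x(t),p(t),y(t)$ are almost diagonal, uniformly in $t$. Both statements include $h=0$.
\end{lemma}

\begin{proof}
By linearity it suffices to take $y_0=0$. Let $M=\max_t(\|x\|+\|p\|)$. Integrating $\frac{\mathrm d}{\mathrm dt}\langle x,p\rangle$ gives
\[
J:=\varepsilon\|x(T)\|^2+\int_0^T\big(\langle Gp,p\rangle+\langle Qx,x\rangle\big)\,\mathrm dt\le K\eta M .
\]
The operators $A_h$, $A_h^*$, and $\tilde A$ generate contraction semigroups. Variation of constants gives $M\le K(\eta+\sqrt J)$. Hence $M\le K\eta$, and then $\|y(t)\|\le K\eta$.

The operator $W_\theta$ commutes with $A_h$, $\tilde A$, and $\Pi_N$. Conjugating the solution maps by $W_\theta$ therefore amounts to conjugating $G$ and $Q$ in \eqref{eq:sys}, and the same estimate applies to the conjugated system. Apply it to difference quotients in $\theta$. The $d$-th derivative of the solution exists and solves the system with sources that involve lower derivatives and derivatives of the conjugated $G$ and $Q$. It is bounded by induction on $d$.
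\end{proof}

The next lemma justifies \eqref{eq:m}. Let $(Uy)(\xi)=y(\xi-\tau)$.

\begin{lemma}\label{lem:wkb}
Fix $s>0$ and a bounded set of functions $\phi$ in $C^\infty(\T)$. Then
\[
\big\|\Phi_h(\phi e_n)-U\big(m(\cdot,\zeta_n)\phi e_n\big)\big\|\le\frac{K_s}{1+|n|},\qquad |n|\le s\ell .
\]
For $h=0$, the estimate holds for all $n$.
\end{lemma}

\begin{proof}
Constants may depend on $s$. The numbers $\zeta_n=\sigma+i\delta$ are bounded, and so is $\Phi_h$. It can thus be assumed that $|n|$ is large and $|\omega_n+n|\ge|n|$.

Let $\Pi'=\Pi_{2s\ell}$, and let $\gamma$ range over a bounded subset of $C^\infty(\T)$. Then $(I-\Pi')(\gamma e_{\pm n})=O(1/\ell)$ in $H^1(\T)$. Assumption \ref{ass}(i) gives $|\zeta_j-\zeta_{\pm n}|\le K|j\mp n|/\ell$ for $|j|\le2s\ell$. Hence
\begin{equation}\label{eq:freeze}
A_h\Pi'(\gamma e_{\pm n})=(\tilde A-\zeta_{\pm n}-\kappa\sigma S)(\gamma e_{\pm n})+O(1/\ell).
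\end{equation}
The same holds for $A_h^*$, with $\tilde A^*$ and $\bar\zeta_{\pm n}$ on the right. After these replacements and the omission of the projections, each equation in \eqref{eq:sys} consists of $\partial_t+\partial_\xi$ and bounded terms of order zero.

Let $\alpha_1,\alpha_2$ be as in \eqref{eq:alpha}, and define $\alpha_3$ by
\[
\dot\alpha_3=(i\delta-\mu)\alpha_3-g(\xi+t)\alpha_2,\qquad\alpha_3(0)=1 .
\]
Then $\alpha_3(\tau;\xi)=e^{i\delta\tau}m(\xi,\zeta_n)$. Consider
\[
(x,p,y)(t,\xi)=e^{-i\omega_nt}e_n(\xi)\,\phi(\xi-t)\,(\alpha_1,\alpha_2,\alpha_3)(t;\xi-t).
\]
This triple satisfies the boundary conditions for $y_0=\phi e_n$, and $y(\tau)=U(m(\cdot,\zeta_n)\phi e_n)$. By the equations for the $\alpha_i$, all terms in the differential equations that do not contain $S$ cancel. The terms with $S$ leave a residual $e^{-i\omega_nt}\gamma(t,\xi)e_{-n}$, where $\gamma$ is bounded in $C^\infty([0,T]\times\T;\mathbb C^3)$. Since
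\[
(\partial_t+\partial_\xi)(e^{-i\omega_nt}e_{-n})=-i(\omega_n+n)e^{-i\omega_nt}e_{-n},
\]
adding $e^{-i\omega_nt}\gamma e_{-n}/(i(\omega_n+n))$ to the triple cancels this residual. The correction, the new residuals, and the new boundary errors are $O(1/|n|)$.

Finally, apply $\Pi'$ to $x$ and $p$. Because $N\ge2s\ell$, \eqref{eq:freeze} shows that the result solves \eqref{eq:sys} up to $O(1/|n|+1/\ell)=O(1/|n|)$. Lemma \ref{lem:stab} gives the estimate. For $h=0$, no projection is needed.
\end{proof}

\begin{lemma}\label{lem:ends}
At high frequencies,
\begin{equation}\label{eq:high}
\lim_{s\to\infty}\limsup_{h\to0}\sup_{|n|\ge s\ell}\|\Phi_he_n-e^{-(\mu+in)\tau}e_n\|=0 .
\end{equation}
At low frequencies, $\sup_{|n|\le n_1}\|(\Phi_h-\Phi_0)e_n\|\to0$ whenever $n_1=o(\ell)$.
\end{lemma}

\begin{proof}
Let $\|y_0\|=1$, and denote Fourier coefficients by subscripts. Fix $j\ne0$ and write $[f]=\int_0^\tau e^{(\mu+ij)t}f(t)\,\mathrm dt$. For bounded $f$, integration by parts gives $[\dot f]=-ij[f]+O(1)$. The last equation in \eqref{eq:sys} yields
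\[
e^{(\mu+ij)\tau}y_j(\tau)-y_j(0)=-\mu[y_{-j}]-\sum_{|n|\le N}g_{j-n}[v_n],\qquad v_n:=p_n+p_{-n}.
\]
Since $\dot y_{-j}=ijy_{-j}+O(1)$, it follows that $[y_{-j}]=O(1/|j|)$. With $z_n=p_n-p_{-n}$, the adjoint equation gives
\[
\dot v_n=-i\omega_nz_n+(1+\kappa)\sigma_nv_n+O(1),\qquad \dot z_n=-i\omega_nv_n+(1-\kappa)\sigma_nz_n+O(1).
\]
Therefore
\[
\begin{pmatrix}in+(1+\kappa)\sigma_n&-i\omega_n\\-i\omega_n&in+(1-\kappa)\sigma_n\end{pmatrix}
\begin{pmatrix}[v_n]\\ [z_n]\end{pmatrix}=O(1+|j-n|).
\]
The determinant is $(\sigma_n+i(n+\omega_n))\bar\zeta_n$ if $\kappa=0$, and $\omega_n^2-n^2+2in\sigma_n$ if $\kappa=1$. Because $n\omega_n\ge0$, its modulus is at least $\frac12(|n|+(1-\kappa)\sigma_n)|\zeta_n|$ in both cases. Cramer's rule and $|\omega_n|\le K|n|$ give
\[
|[v_n]|\le K(1+|j-n|)/|\zeta_n| .
\]
Use this for $|n|\ge|j|/2$, and use $[v_n]=O(1)$ for the other $n$. Since $g$ is smooth, row $j$ of $\Phi_h-e^{-\mu\tau}U$ has norm at most
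\[
K/|j|+K\max_{|j|/2\le n\le N}|\zeta_n|^{-1},
\]
where an empty maximum is zero. By Assumption \ref{ass}(ii), the rows with $|j|\ge s\ell/2$ are uniformly small in the limit \eqref{eq:high}. By almost diagonality, so are the columns with $|n|\ge s\ell$.

For the second claim it can be assumed that $n_1\to\infty$. Let $(x,p,y)$ solve \eqref{eq:sys} with $h=0$ and $y_0=e_n$, where $|n|\le n_1$. By almost diagonality, the components of $x$, $p$, $Gp$, and $Qx$ outside $\cH_{2n_1}$ are $O(1/n_1)$. Moreover, $A_h-\tilde A=O(n_1/\ell)$ on $\cH_{2n_1}$. Hence $(\Pi_{2n_1}x,\Pi_{2n_1}p,y)$ solves the system with parameter $h$ up to $O(1/n_1+n_1/\ell)$, and Lemma \ref{lem:stab} applies.
\end{proof}

\subsection{Growth for every control horizon (Theorem \ref{thm:growth})}
Fix $s>0$ and let $n=\lfloor s\ell\rfloor$, so that $\zeta_n\to\psi(s)$. Applying Lemma \ref{lem:wkb} $k$ times, and then Lemma \ref{lem:m} and Jensen's inequality, gives
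\[
\lim_{h\to0}\|\Phi_h^ke_n\|=\Big\|\prod_{j=0}^{k-1}m(\cdot+j\tau,\psi(s))\Big\|\ge e^{k\tau\Lambda(\psi(s))}.
\]
Taking the supremum over $s$ proves the theorem. \qed

\subsection{Limit of the growth rate (Theorem \ref{thm:limit})}
The dependence of $m$ on $\xi$ is first removed by a conjugation. This is a discrete-time version of the averaging used for damped wave equations in \cite{L,S}.

\emph{Step 1: Conjugation.} Let $L_j(\zeta)$ be the Fourier coefficients of the principal logarithm of $m(\cdot,\zeta)$. Put $\varphi=0$ if $g$ and $w$ are constant, and otherwise
\[
\varphi(\xi,\zeta)=\sum_{j\ne0}\frac{L_j(\zeta)}{e^{ij\tau}-1}e^{ij\xi}.
\]
By Lemma \ref{lem:m} and \eqref{eq:dio}, $\zeta\mapsto\varphi(\cdot,\zeta)$ is continuous from $\mathbb K$ to every $C^d(\T)$, and $\varphi(\cdot,\infty)=0$. In both cases, $\varphi(\xi+\tau,\zeta)-\varphi(\xi,\zeta)=\log m(\xi,\zeta)-L_0(\zeta)$. With $\varphi^n=\varphi(\cdot,\zeta_n)$, this means that
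\begin{equation}\label{eq:quasi}
U\big(m(\cdot,\zeta_n)e^{\varphi^n}e_n\big)=\lambda_ne^{\varphi^n}e_n,\qquad \lambda_n:=e^{L_0(\zeta_n)-in\tau},\qquad|\lambda_n|=e^{\tau\Lambda(\zeta_n)} .
\end{equation}

Define almost diagonal operators by $V_h^\pm e_n=e^{\pm\varphi^n}e_n$ and $D_he_n=\lambda_ne_n$. By Assumption \ref{ass}, the chordal distance between $\zeta_n$ and $\zeta_{n+1}$ tends to zero uniformly in $n\in\mathbb Z$. Hence
\[
V_h^\mp V_h^\pm e_n-e_n=\sum_j\langle e^{\pm\varphi^n},e_j\rangle\big(e^{\mp\varphi^{n+j}}-e^{\mp\varphi^n}\big)e_{n+j}\to0
\]
uniformly in $n$. By \eqref{eq:schur}, $V_h^\mp V_h^\pm\to I$ in norm. So $V_h:=V_h^+$ has a uniformly bounded inverse, and
\[
X_h:=V_h^{-1}\Phi_hV_h=:D_h+R_h
\]
is almost diagonal. The same definitions apply for $h=0$, where $V_0$ is multiplication by $e^{\varphi(\cdot,0)}$. Lemma \ref{lem:wkb}, \eqref{eq:quasi}, and \eqref{eq:high} give
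\begin{align}
&\|R_he_n\|\le\frac{K_s}{1+|n|}\quad(|n|\le s\ell),\qquad \|R_0e_n\|\le\frac K{1+|n|}\quad(n\in\mathbb Z),\label{eq:R1}\\
&\lim_{s\to\infty}\limsup_{h\to0}\sup_{|n|\ge s\ell}\|R_he_n\|=0.\label{eq:R2}
\end{align}

\emph{Step 2: Low frequencies.} Consider the almost diagonal families $Z$ with $\sup_{|n|\le n_1}\|Ze_n\|\to0$ for every $n_1=o(\ell)$. They form a two-sided ideal among the almost diagonal families. This ideal contains $V_h-V_0$ and, by Lemma \ref{lem:ends}, $\Phi_h-\Phi_0$. It therefore contains
\[
X_h-X_0=V_h^{-1}\big((\Phi_h-\Phi_0)V_h+\Phi_0(V_h-V_0)-(V_h-V_0)X_0\big).
\]

Let $n_0=\ell^{3/4}$, and let $Z_h$ be the compression of $X_h$ to $\cH_{n_0}$. The entries $(R_0)_{jn}$ with $\max\{|j|,|n|\}>n_0$ are $O(1/n_0)$. This follows from \eqref{eq:R1} if $|n|\ge n_0/2$, and from almost diagonality otherwise. By the same argument and \eqref{eq:R2}, the corresponding entries of $R_h$ tend to zero uniformly. With respect to $\cH=\cH_{n_0}\oplus\cH_{n_0}^\perp$, \eqref{eq:schur} now gives
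\begin{equation}\label{eq:split}
\|X_0-Z_h\oplus D_0\|\to0,\qquad \|X_h-Z_h\oplus D_h\|\to0,
\end{equation}
where $D_0$ and $D_h$ are restricted to $\cH_{n_0}^\perp$.

Fix $r_0>\max\{e^{\rho_0\tau},e^{-\mu\tau}\}$, and choose $k_0$ with $\|X_0^{k_0}\|<r_0^{k_0}$. By \eqref{eq:split}, $\|Z_h^{k_0}\|\le r_0^{k_0}$ for small $h$. The Hilbert norm defined by
\[
\|v\|_*^2=\sum_{k=0}^{k_0-1}r_0^{-2k}\|Z_h^k\Pi_{n_0}v\|^2+\|(I-\Pi_{n_0})v\|^2
\]
is equivalent to $\|\cdot\|$ uniformly in $h$, and $\|Z_h\|_*\le r_0$.

\emph{Step 3: Upper bound.} By \eqref{eq:split} and \eqref{eq:sup}, $\|X_h\|_*\le\max\{r_0,e^{\Lambda_*\tau}\}+o(1)$. Since $\Lambda_*\ge-\mu$, the number $r_0$ can be chosen below $e^{\rho\tau}$. This proves (a), and shows that $\limsup\rho_h\le\Lambda_*$ in (b).

\emph{Step 4: Lower bound.} Let $\Lambda_*>\rho_0$. If $\Lambda_*=-\mu$, Remark \ref{rem:tri} completes the proof. Otherwise, choose
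\[
\max\{e^{\rho_0\tau},e^{-\mu\tau}\}<r_0<r_1<e^{\Lambda_*\tau}.
\]
Let $D_h'$ be the restriction of $D_h$ to the modes $n_0<|n|\le s\ell$, and let $Z_h'$ be the compression of $X_h$ to the modes $|n|>s\ell$. Fix $s$ so large that $\|D_h'\|\ge r_1$ and $\|Z_h'\|\le r_0$ for all small $h$. The first inequality can be achieved by the definition of $\Lambda_*$. The second can be achieved by \eqref{eq:R2}, \eqref{eq:schur}, and $\Lambda(\infty)=-\mu$. Write
\[
X_h=(Z_h\oplus D_h'\oplus Z_h')+E_h .
\]

The operator $E_h$ consists of the entries $(R_h)_{jn}$ with $\max\{|j|,|n|\}>n_0$ and $\min\{|j|,|n|\}\le s\ell$. For each of them, either $n_0/2\le|n|\le2s\ell$ or $||j|-|n||\ge n_0/2$. All these entries are therefore $O(1/n_0)$, and \eqref{eq:schur} gives $\|E_h\|_*\le\eta:=K\ell^{-9/16}$. The normal block $D_h'$ has dimension $d\le2s\ell$, so $d\eta^2=O(\ell^{-1/8})\to0$. Lemma \ref{lem:pert}, applied in the norm $\|\cdot\|_*$, shows that $\liminf\spr(X_h)\ge r_1$. Letting $r_1\uparrow e^{\Lambda_*\tau}$ proves (b). \qed

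\subsection{Dispersion and dissipation (Theorem \ref{thm:sign})}
For real $\zeta\ge0$, the integral in \eqref{eq:m} lies in $[0,1)$. Thus $\Lambda(\zeta)\le-\mu$, and (a) follows from \eqref{eq:sup}.

For a dispersive model, $|\psi|$ takes every value in $[0,\infty)$. Together with $\Lambda(\bar\zeta)=\Lambda(\zeta)$, this gives the formula in (b). Let $F(t,\xi)=a(t)\exp(-\int_0^ta)\ge0$, with $\sigma=0$. Two integrations by parts show that
\[
\int_0^\tau Fe^{-i\delta t}\,\mathrm dt=\frac{F(0,\xi)-F(\tau,\xi)e^{-i\delta\tau}}{i\delta}+O(\delta^{-2}),\qquad\delta\to\infty .
\]
Since $\log|1-z|=-\re z+O(|z|^2)$, it follows that
\begin{equation}\label{eq:tail}
\Lambda(i\delta)=-\mu-\frac{\sin\delta\tau}{\delta\tau}\avg F(\tau,\cdot)+O(\delta^{-2}).
\end{equation}
By \eqref{eq:ric}, $P(\tau;\xi,0)>0$ if $\varepsilon>0$ or if $w(\xi+t)>0$ for some $t\in[\tau,T)$. Hence \eqref{eq:C} implies $\avg F(\tau,\cdot)>0$. In the second case of \eqref{eq:C}, take $\xi+\tau=\xi_1$ if $\xi_1\le\xi_2$, and $\xi+\tau=-\xi_1$ otherwise. For $\mu=0$, \eqref{eq:tail} is therefore positive at some large $\delta$ with $\sin\delta\tau=-1$. At this $\delta$, $\Lambda(i\delta)$ is continuous in $\mu$, which proves (b).

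Finally, $F(t,\xi)=a(0;\xi,0)+O(t)$, and the integral in \eqref{eq:m} is $O(\tau)$. The same expansion of the logarithm gives
\[
\Lambda(i\delta)=-\mu-a_0\frac{\sin\delta\tau}{\delta\tau}+O(\tau)
\]
uniformly in $\delta\ge0$, where the quotient equals $1$ at $\delta=0$. This proves (c). \qed

\section{Examples}\label{sec:ex}

\subsection{Example 1: the chain of masses}
A free chain of $N+1$ equal masses with $h=\pi/(N+1)$ is the three-point scheme for the string. Adding the viscous term $\nu\Delta_hq_t$, where $\Delta_h$ is the discrete Laplacian and $\nu=\nu_h\ge0$, gives \eqref{eq:model} with
\[
\omega_n=\frac2h\sin\frac{nh}2=n-\frac{h^2n^3}{24}+O(h^4n^5),\qquad\sigma_n=\frac\nu2\omega_n^2,\qquad\kappa=1 .
\]
Here $|\zeta_n|\ge(\nu n^2+h^2n^3)/K$ and $|\zeta_n-\zeta_{n-1}|\le K(\nu n+h^2n^2)$ for $1\le n\le N$. Assumption \ref{ass} therefore holds in the following two cases.
\begin{itemize}
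\item If $\nu h^{-4/3}\to0$, take $\ell=h^{-2/3}$ and $\psi(s)=-is^3/24$. The model is dispersive.
\item If $\nu\to0$ and $\nu h^{-4/3}\to\infty$, take $\ell=\nu^{-1/2}$ and $\psi(s)=s^2/2$. The model is dissipative.
\end{itemize}
Suppose that $\tau$ is nonresonant, $\rho_0<0$, \eqref{eq:C} holds, and $0<\mu<\mu_*$. By Corollary \ref{cor}, MPC is unstable for small $h$ in the first case and stable in the second. In particular, the usual choice $\nu=h^2$ is insufficient. Replacing $N$ by a fixed fraction of itself changes neither $\ell$ nor $\psi$, so such filtering does not help.

\subsection{Example 2: schemes of arbitrary order}
Let $h=\pi/(N+1)$ again. Replacing $\partial_\xi$ in \eqref{eq:plant} by a difference quotient with real coefficients and exact order $r\ge1$ gives $\kappa=0$ and
\[
\zeta_n=h^{-1}\chi(nh),\qquad \chi(\theta)=\chi_0(i\theta)^{r+1}+O(\theta^{r+2}),\qquad\chi_0\in\mathbb R\setminus\{0\},
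\]
with $\chi$ smooth. Assume that $\sigma_n\ge0$ and $\omega_n\ge0$ for $0\le n\le N$, and that $\chi$ has no zero in $(0,\pi]$. Then $|\chi(\theta)|\ge\theta^{r+1}/K$ and $|\chi'(\theta)|\le K\theta^r$ on $[0,\pi]$. Assumption \ref{ass} thus holds with
\[
\ell=h^{-r/(r+1)},\qquad\psi(s)=\chi_0(is)^{r+1}.
\]
The model is dispersive for even $r$ and dissipative for odd $r$. A conservative scheme has $\sigma_n=0$, so its order is even.

Under the conditions at the end of Example 1, the first-order upwind scheme therefore gives a stabilizing controller on fine meshes. All schemes of even order in this class fail, with the same limiting growth rate. A similar parity rule was found by Thom\'ee \cite{T} for the maximum-norm stability of difference schemes.

An error in the wave speed is also covered. If $\omega_n=(1\pm h)n$, $\sigma_n=0$, and $Nh\to\infty$, the model is dispersive with $\ell=1/h$ and $\psi(s)=\pm is$.

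\subsection{Example 3: the ideal terminal cost}
Take the chain with $\nu=0$, and let $\mu=0$, $c_1=b\not\equiv0$, $c_2=0$, and $\varepsilon=1$. Then $Q=G$ and $A_h^*=-A_h$, so $p=x$ in \eqref{eq:sys}. The Riccati solution of the model is constantly equal to $I$, and the finite prediction horizon causes no error. The limit system of \cite{VZ} on the modeled modes is
\begin{equation}\label{eq:z}
\dot z=(\tilde A-\Pi_NG)z,\qquad z(0)=z_0\in\cH_N .
\end{equation}

This system decays exponentially, uniformly in $N\le\infty$, by the argument of \cite{H}. Indeed, $\int_0^{2\pi}e^{-\tilde At}Ge^{\tilde At}\,\mathrm dt$ is diagonal. Its entries $2\pi\|b\cos n\xi\|^2$ are positive and have a positive limit. Variation of constants then gives
\[
\|z_0\|^2\le K\int_0^{2\pi}\|G^{1/2}e^{\tilde At}z_0\|^2\,\mathrm dt\le K\int_0^{2\pi}\|G^{1/2}z\|^2\,\mathrm dt\le K\big(\|z_0\|^2-\|z(2\pi)\|^2\big).
\]
In particular, $\rho_0<0$.

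For fixed $h$, $\Pi_N\Phi_h\Pi_N=I+\tau(\tilde A-\Pi_NG)+O(\tau^2)$ on $\cH_N$. For small $\tau$ the modeled modes thus decay, and $\rho_h=0$ by Remark \ref{rem:tri}. On the other hand, $P\equiv1$ for $\sigma=0$, so $a_0=\frac12\|b\|^2$. Along nonresonant $\tau$, Corollary \ref{cor} and Theorem \ref{thm:sign}(c) now give
\[
\lim_{h\to0}\lim_{\tau\to0}\rho_h=0,\qquad \lim_{\tau\to0}\lim_{h\to0}\rho_h=\tfrac12c_*\|b\|^2>0 .
\]

\subsection{Example 4: equal horizons}
Condition \eqref{eq:C} cannot be omitted. Let the model be dispersive, let $\mu=\varepsilon=0$, and let $g$ and $w$ be positive constants. Then $\Lambda_*>0$ if and only if $T>\tau$.

By Theorem \ref{thm:sign}(b), only the case $T=\tau$ remains. Put $\lambda=\sqrt{gw}$, $\beta_1=\tanh\lambda T$, and $\beta_2=1/\cosh\lambda T$. Then $a(t)=\lambda\tanh\lambda(T-t)$, and integration in \eqref{eq:m} gives
\[
m(\xi,i\delta)=\frac{\delta^2+i\lambda\delta\beta_1+\lambda^2\beta_2e^{-i\delta T}}{\delta^2+\lambda^2}.
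\]
Because $\beta_1^2+\beta_2^2=1$,
\[
1-|m(\xi,i\delta)|^2=\lambda^2\,\frac{\delta^2(1-\beta_2\cos\delta T)^2+(\lambda\beta_1+\delta\beta_2\sin\delta T)^2}{(\delta^2+\lambda^2)^2}\ge0 .
\]
Hence $\Lambda_*=0$ by \eqref{eq:sup}. In this example, the growth caused by dispersion is avoided only by applying the entire predicted control.

\section{Conclusions and discussions}\label{sec:conc}
For the string, a convergent discretization need not be an adequate prediction model. At a fixed nonresonant control horizon, its effect on fine meshes is governed by the curve $\psi$ along which the absolute errors in the eigenvalues leave the origin. Some consequences and limitations are listed below.

\begin{itemize}
\item[1.] \textbf{Monotone modeling errors.} In Example 3 with $b\equiv1$, the closed loop of the model has one block $-1$ and blocks that are unitarily equivalent to $\left(\begin{smallmatrix}0&\omega_n\\-\omega_n&-1\end{smallmatrix}\right)$, with $\omega_n\ge2/\pi$. Its decay rate and overshoot are thus uniform in $h$. The error $\tilde A-A_h$ is skew-adjoint, so its one-sided Lipschitz constant is zero. Yet every $\tau>0$ is destabilizing for small $h$. The Lipschitz constant in the stability estimate of \cite{VZ} can therefore not simply be replaced by a one-sided one. That estimate itself is not contradicted, because $\|\tilde A-A_h\|$ on $\cH_N$ is of order $1/h$.

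\item[2.] \textbf{Spillover and spurious modes.} By Remark \ref{rem:tri}, the unstable eigenvalues belong to the modeled modes, so the effect differs from spillover \cite{B}. For the chain, the modes that grow in Theorem \ref{thm:growth} have a relative frequency error $O(h^{2/3})$, and their wavelengths span a number of cells of order $h^{-1/3}$.

\item[3.] \textbf{Resonant control horizons.} For variable coefficients and $\tau$ violating \eqref{eq:dio}, only the growth in Theorem \ref{thm:growth} has been proved. The limit of $\rho_h$ remains open in that case.

\item[4.] \textbf{Other settings.} Boundary control, time discretization, errors in the actuator or the cost, and several space dimensions have not been treated. In particular, the simulations in \cite{VZ} use an end force and a displacement cost, and are not covered by the theorems above.
\end{itemize}

\appendix
\section{A perturbation lemma}\label{app}
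The spectral radius of an operator is not lower semicontinuous, so Step 4 needs a quantitative estimate. The following lemma serves only as a tool, and no novelty is claimed for it. The second half of its proof is a standard use of perturbation determinants, see \cite{GK}.

\begin{lemma}\label{lem:pert}
Fix $0<r_0<r_1\le M$. Consider a sequence of operators $X=(D\oplus Z)+E$ on complex Hilbert spaces, where $D$ is normal and acts on a space of dimension $d$. Suppose that $r_1\le\|D\|\le M$, $\|Z\|\le r_0$, and $\|E\|\le\eta$, where $\eta>0$ and $d\eta^2\to0$. Then $\liminf\spr(X)\ge r_1$.
\end{lemma}

\begin{proof}
Otherwise there are $r_0<r_2<r_3<r_4<r_5<r_1$ such that $\spr(X)\le r_2$ along a subsequence. The constants below depend only on $M$ and these radii, and $\eta$ is small.

\emph{Lower bound for the powers.} Let $Y=D\oplus Z$ and $H=D^*D\oplus r_0^2I$, which commute. For a unit vector $v=(v',v'')$, put $\alpha=\langle Hv,v\rangle$ and $\beta=\|(H-\alpha)v\|$, and suppose that $\alpha\ge r_5^2$. Since $r_0^2-\alpha<0$ and $\|Zv''\|\le r_0\|v''\|$,
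\[
\langle(H-\alpha)Yv,Yv\rangle\ge\langle(H-\alpha)Hv,v\rangle=\beta^2 .
\]
Moreover, $\|(H-\alpha)Yv\|\le M\beta$. Therefore
\begin{equation}\label{eq:A1}
\langle(H-\alpha)Xv,Xv\rangle\ge\beta^2-2M\beta\eta-M^2\eta^2\ge\tfrac12\beta^2-3M^2\eta^2 .
\end{equation}
Also $\|Yv\|^2\ge r_5^2-r_0^2\|v''\|^2$ and $\|v''\|\le\min\{1,\beta/(r_5^2-r_0^2)\}$. Hence
\begin{equation}\label{eq:A2}
K^{-1}\le\|Xv\|\le K,\qquad\log\|Xv\|\ge\log r_5-K\beta^2-K\eta .
\end{equation}

Let $v_0$ be a unit eigenvector of $D$ for an eigenvalue of largest modulus, and set $v_{k+1}=Xv_k/\|Xv_k\|$. Denote the corresponding values of $\alpha$ and $\beta$ by $\alpha_k$ and $\beta_k$. Then $\alpha_0\ge r_1^2$. As long as $\alpha_k\ge r_5^2$, \eqref{eq:A1} and \eqref{eq:A2} give
\[
\alpha_{k+1}\ge\alpha_k+K^{-1}\beta_k^2-K\eta^2 .
\]
This condition thus persists up to $k_*=\lfloor(r_1^2-r_5^2)/(K\eta^2)\rfloor$. Because $\alpha_k\le M^2$, summation gives $\sum_{k<k_*}\beta_k^2\le K$. Summing \eqref{eq:A2} then yields
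\begin{equation}\label{eq:A3}
\log\|X^{k_*}\|\ge k_*(\log r_5-K\eta)-K .
\end{equation}

\emph{Upper bound for the powers.} Let $X'=(0\oplus Z)+E$, so that $\|X'\|\le r_2$. For $|z|\ge r_3$, write
\[
z-X=(z-X')(I-\Gamma(z)),\qquad\Gamma(z)=(z-X')^{-1}(D\oplus0).
\]
The operator $\Gamma(z)$ has rank at most $d$ and norm at most $K$. The function $\Delta(z)=\det(I-\Gamma(z))$ is holomorphic and has no zeros in $\{|z|>r_3\}\cup\{\infty\}$. It satisfies $\Delta(\infty)=1$ and $|\Delta|\le(1+K)^d$. Harnack's inequality for the nonnegative harmonic function $d\log(1+K)-\log|\Delta|$ gives $|\Delta(z)|\ge e^{-Kd}$ on $|z|=r_4$.

At most $2d$ singular values of $I-\Gamma(z)$ differ from $1$. They are bounded by $1+K$, and their product is $|\Delta(z)|$. Hence $\|(z-X)^{-1}\|\le e^{Kd}$ on $|z|=r_4$, and Cauchy's formula gives
\[
\log\|X^{k_*}\|\le k_*\log r_4+Kd .
\]
Since $d/k_*\to0$ and $r_4<r_5$, this contradicts \eqref{eq:A3}.
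\end{proof}

\end{document}
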